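# Universality and its breakdown in restricted trace ensembles of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed and bounded trace ensembles of $n\times n$ Hermitian matrices with potential $M^{2p}$ are studied when $p$ grows with $n$. Their two-point resolvent, which is non-universal at fixed $p$, is shown to be universal whenever $p\to\infty$. The largest eigenvalue obeys the Tracy–Widom law if and only if $p=o(n^2)$. This is also the exact range in which it has a common limit law in the two ensembles. For $n^2/4p\to\kappa\in(0,\infty)$ we determine the edge limits. They are built from a random partition of unity which becomes a determinantal process, with explicit kernel, after multiplication by an independent gamma variable. In this regime the fraction of the trace carried by the positive eigenvalues tends to a $\mathrm{Beta}(\kappa,\kappa)$ law.

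## 1. Introduction

Restricted trace ensembles (RTEs) replace the Boltzmann weight of a matrix model by a sharp constraint. They go back to Rosenzweig and Bronk (see [1]) and were extended to polynomial potentials in [2]. For the potential $M^{2p}$, the bounded trace ensemble is the uniform measure on a ball of the Schatten norm $\|M\|_{2p}=(\mathrm{Tr}\,M^{2p})^{1/2p}$.

Canonical ensembles are universal in two senses. Locally, one finds the sine process in the bulk and the Airy process at the edge, whose top point has the Tracy–Widom law. Globally, for support $[-1,1]$, the connected two-point resolvent multiplied by $n^2$ tends to [3]
$$G_{\rm univ}(z,w)=\frac1{2(z-w)^2}\left(\frac{zw-1}{\sqrt{z^2-1}\sqrt{w^2-1}}-1\right).\tag{1.1}$$
Akemann, Cicuta, Molinari and Vernizzi [4] showed that at fixed $p$ both the fixed and the bounded trace ensemble give instead
$$G_{\rm univ}(z,w)-\frac1{2p}\,\partial_z\big(zG(z)\big)\,\partial_w\big(wG(w)\big),\tag{1.2}$$
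where $G(z)$ is the one-point resolvent.

Local universality survives the constraint. The sine law was treated in [5, 6]. The Airy limit for $p=1$ was proved in [7], and for any fixed $p$ it follows from the canonical result [8] by rescaling.

The factor $1/2p$ in eq. (1.2) suggests letting the degree grow with $n$, and we ask two questions. Can an RTE then be universal both globally and locally? And how large must $p$ be before the extreme eigenvalues distinguish a fixed trace from a bounded one?

Let $p=p(n)$ be positive integers, and put
$$c_j=4^{-j}\binom{2j}{j},\qquad g=\frac1{pc_p},\qquad A^2=\frac1{2pg},\qquad \kappa_n=\frac{n^2}{4p}.$$
On Hermitian $n\times n$ matrices we consider
$$\mathcal P_s(M)\propto\phi_s\Big(A^2-\frac1n\mathrm{Tr}\,M^{2p}\Big),\qquad \mathcal P_\infty(M)\propto e^{-ng\,\mathrm{Tr}\,M^{2p}},\tag{1.3}$$
with $\phi_0=\delta$ and $\phi_s(x)=x^{s-1}\mathbf 1_{x>0}$ for $0<s<\infty$. The fixed trace, bounded trace and canonical ensembles are $s=0,1,\infty$. The values of $g$ and $A$ only fix the scale, and make the planar support equal to $[-1,1]$.

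Throughout, $s$ is fixed, $n\to\infty$, and the eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$. We write
$$n^2G_s(z,w)=\mathrm{Cov}_s\Big(\mathrm{Tr}\frac1{z-M},\ \mathrm{Tr}\frac1{w-M}\Big).\tag{1.4}$$

We prove that global universality is restored whenever $p\to\infty$ (Section 2), and that the Airy limit persists whenever $\kappa_n\to\infty$ (Section 3). If $\kappa_n\to\kappa\in(0,\infty)$, each value of $s$ gives a different edge law (Section 4). If $\kappa_n\to0$ the edge is hard, and the fixed trace ensemble still differs from all the others (Section 5).

Other transitions between hard and soft edges are known [9]. They come from a growing Bessel index, a wall placed at a soft edge, or a pole of the potential. Here the transition comes from a wall of shape $\exp(-e^{-u})$. Section 4 also gives the volume of Schatten balls for $p\asymp n^2$ up to a factor $1+o(1)$, whereas the expansions in [10] concern fixed $p$.

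## 2. Universality of $G_s(z,w)$ for $p\to\infty$

We first collect some facts valid for all $n$ and $p$. Put $Q(x)=ngx^{2p}$ and $T=\mathrm{Tr}\,Q(M)$. The radial part of Lebesgue measure is proportional to $T^{2\kappa_n-1}dT$. Hence $M/\|M\|_{2p}$ is independent of $T$, its law does not depend on $s$, and
$$T\sim2\kappa_n\,\mathrm{Beta}(2\kappa_n,s)\quad(s<\infty),\qquad T\sim\mathrm{Gamma}(2\kappa_n)\quad(s=\infty),\tag{2.1}$$
where $\mathrm{Beta}(a,0)=1$. This is the probabilistic form of the moment relation in [4].

The product of independent $\mathrm{Beta}(a,s)$ and $\mathrm{Gamma}(a+s)$ variables is $\mathrm{Gamma}(a)$. The ensembles can therefore be coupled so that
$$M_\infty=e^{\xi}M_s,\qquad \xi=\frac1{2p}\log\frac{\mathrm{Gamma}(2\kappa_n+s)}{2\kappa_n},\qquad \langle\xi^2\rangle\le C_s\Big(\frac1{pn^2}+\frac1{n^4}\Big).\tag{2.2}$$
For the bound, recall that $\log\mathrm{Gamma}(a)$ has mean $\psi(a)$ and variance $\psi'(a)$, where $\psi=\Gamma'/\Gamma$. One then uses $|\psi(a)-\log a|\le a^{-1}$ and $\psi'(a)\le a^{-1}+a^{-2}$.

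The canonical eigenvalues are determinantal with kernel $K_n(x,y)=\sum_{k<n}e_k(x)e_k(y)$. Here $e_k$ is $e^{-Q/2}$ times the $k$-th orthonormal polynomial for the weight $e^{-Q}$, and $xe_k=a_{k+1}e_{k+1}+a_ke_{k-1}$. Define
$$h(z)=\frac2{c_p}\sum_{j=0}^{p-1}c_{p-1-j}z^{2j},\qquad \varphi(z)=\frac12\int_1^zh(v)\sqrt{v^2-1}\,dv,\qquad \rho(x)=\frac{h(x)\sqrt{1-x^2}}{2\pi}.\tag{2.3}$$
The function $h$ is the polynomial part of $Q'(z)/(n\sqrt{z^2-1})$, and $Q'/2n-\varphi'=z^{-1}+O(z^{-3})$. Thus $e^{n\varphi-Q/2}$ is analytic off $[-1,1]$ and behaves as $e^{n\ell}z^{-n}$ at infinity, for a constant $\ell$. On the cut, $\varphi_\pm(x)=\mp i\pi\int_x^1\rho$.

For a polynomial $P$ of degree less than $n$ and $x>1$, Cauchy's formula around the cut gives
$$|P(x)|e^{n\varphi(x)-Q(x)/2}\le\frac1\pi\int_{-1}^1\frac{|P(y)|e^{-Q(y)/2}}{x-y}\,dy .$$
Now $K_n(x,x)$ is the maximum of $P(x)^2e^{-Q(x)}$ under the condition $\int P^2e^{-Q}=1$. The Cauchy–Schwarz inequality therefore yields
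$$K_n(x,x)\le\frac{e^{-2n\varphi(x)}}{x^2-1}\qquad(x>1).\tag{2.4}$$

From here on let $p\to\infty$, at any rate. We will show that $a_n\to1/2$. Integration by parts along $\sum_i(1-\lambda_i^2)\partial_i$, applied to the observable $\mathrm{Tr}\,M$, gives
$$\langle\mathrm{Tr}(1-M^2)\rangle_\infty=2na_n^2+a_n\int(1-x^2)\,Q'\,e_ne_{n-1}\,dx.\tag{2.5}$$
We have used $\mathrm{Cov}_\infty(\mathrm{Tr}\,M,\mathrm{Tr}f(M))=a_n\int fe_ne_{n-1}$. To see that the integral in eq. (2.5) is $o(n)$, fix a small $\eta>0$ and split it into three parts.

- The region $||x|-1|\le\eta$ contributes at most $C\eta n$, because $\int xQ'e_k^2=2k+1$.
- On $|x|<1-\eta$ we have $|Q'|\le Cn\sqrt p\,(1-\eta)^{2p-1}=o(n)$.
- For $x>1$, eq. (2.3) gives $2n\varphi'\ge Q'\sqrt{1-x^{-2}}$. Hence, for $x>1+\eta$ and large $p$, we have $2n\varphi\ge c_\eta Q$, and also $Q\ge x^p$. By eq. (2.4) and Cauchy–Schwarz, the square of this contribution is at most $C\int_{1+\eta}^\infty p^2Q^2e^{-c_\eta Q}dx$, which tends to zero.

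Put $S_k=\sum_{j<k}a_j^2$, so that $\langle\mathrm{Tr}\,M^2\rangle_\infty=2S_n+a_n^2$. Eq. (2.5) shows that $a_n$ is bounded and that
$$a_k^2+S_k/k=\tfrac12+o(1)\tag{2.6}$$
for $k=n$. Replacing $n$ by $k$ in the weight multiplies all the $a_j$ by $(n/k)^{1/2p}$. Therefore eq. (2.6) holds uniformly for $\eta n\le k\le n$.

Write eq. (2.6) as $kS_{k+1}-(k-1)S_k=k/2+o(k)$ and sum over this range. The lower boundary term is $O(\eta^2n^2)$, again by eq. (2.6). Letting $\eta\to0$ gives $S_n/n\to1/4$, and so $a_n\to1/2$. By the same rescaling, $a_{n+j}\to1/2$ for each fixed $j\in\mathbb Z$.

The remaining canonical step is classical [3]. The Christoffel–Darboux formula gives
$$n^2G_\infty(z,w)=\frac12\iint\frac{a_n^2\,\big(e_n(x)e_{n-1}(y)-e_{n-1}(x)e_n(y)\big)^2}{(z-x)(z-y)(w-x)(w-y)}\,dx\,dy .$$
Each moment of the positive measure in the numerator is a fixed polynomial in finitely many $a_{n+j}$. This measure therefore has the same compactly supported weak limit as in the Gaussian case, and $n^2G_\infty\to G_{\rm univ}$.

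Finally, let $f(x)=1/(z-x)$. Under the coupling (2.2),
$$|\mathrm{Tr}f(M_\infty)-\mathrm{Tr}f(M_s)|\le n|\xi|\sup_x|xf'(x)|,$$
and the right side tends to zero in $L^2$. We have proved the following.

**Theorem 1.** *If $p\to\infty$, then $n^2G_s(z,w)\to G_{\rm univ}(z,w)$ for every $s\in[0,\infty]$ and all non-real $z,w$.*

## 3. Equivalence of the ensembles at the edge for $p\ll n^2$

In this section $\kappa_n\to\infty$, and all constants are independent of $n$ and $p$. We follow the steepest descent method of [8]. Its usual error estimate fails here, because the jump matrices of the error problem need not be close to the identity once $p\gtrsim n$. We replace it by a weighted estimate, normalized at the point under study.

We need uniform control of $h$. The $c_j$ decrease and $\sum_{j<p}c_j=2pc_p$, so $h(1)=4p$. Using Chebyshev's sum inequality for the upper bound, we get
$$2\sum_{j<p}x^{2j}\le h(x)\le4\sum_{j<p}x^{2j}\qquad(0\le x\le1).$$
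Also $|h(z)|\le h(|z|)$, and $h\le4e^2p$ on $[1,1+1/p]$. Put $d(x)=1-|x|+1/p$. These bounds and the Schwarz lemma give, for $x\in[-1,1]$,
$$h(x)\asymp\frac1{d(x)},\qquad \Big|\frac{h(z)}{h(x)}-1\Big|\le C\,\frac{|z-x|}{d(x)}\quad\text{if }|z-x|\le\frac{d(x)}2.\tag{3.1}$$
In particular, for $|z-1|\le c/p$,
$$\zeta(z):=\big(\tfrac32n\varphi(z)\big)^{2/3}=2(np)^{2/3}(z-1)\big(1+O(p|z-1|)\big).\tag{3.2}$$

We choose the contours in the variable $t=(z-1)/(z+1)$. The lips of the lens are $\arg t=\pm(\pi-\delta)$, with $\delta$ a small constant. The discs around $z=\pm1$ are $\mathbb D_+=\{|t|<r\}$ and $\mathbb D_-=\{|t|>1/r\}$, where $r=\delta'/p$ and the constant $\delta'$ is much smaller than $\delta$.

A point $z=x+iy$ of a lip has $|y|\asymp\delta(1-|x|)$. By eq. (3.1), $\varphi'=\pm i\pi\rho(x)(1+O(\delta))$ on the segment from $x$ to $z$. Hence, outside the discs,
$$n\,\mathrm{Re}\,\varphi(z)\le-cn\,\frac{(1-|x|)^{3/2}}{d(x)}\le-c'\sqrt{\kappa_n}.\tag{3.3}$$
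For real $x>1$, the inequality $h\ge4p$ gives
$$2n\varphi(x)\ge\tfrac43u^{3/2},\qquad u=2(np)^{2/3}(x-1),\tag{3.4}$$
which is at least $c\sqrt{\kappa_n}$ outside $\mathbb D_+$.

Let $Y$ be the Fokas–Its–Kitaev matrix of the weight $e^{-Q}$, normalized by $Y\sim z^{n\sigma_3}$. Let $S$ be obtained from $e^{-n\ell\sigma_3}Ye^{(n\varphi-Q/2)\sigma_3}$ by opening the lens. Its jumps on $(-1,1)$, on the lips, and on the rest of the real line are respectively
$$\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\begin{pmatrix}1&0\\e^{2n\varphi}&1\end{pmatrix},\qquad\begin{pmatrix}1&e^{-2n\varphi}\\0&1\end{pmatrix}.$$

Put $U=\frac1{\sqrt2}\begin{pmatrix}1&i\\i&1\end{pmatrix}$. Let $\Psi$ be the standard Airy model solution [8], with jumps on the images of our contours under $\zeta$. It has determinant one, its first column outside the lens is $\sqrt{2\pi}\,(\mathrm{Ai},-i\mathrm{Ai}')^{\mathsf T}$, and
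$$\Psi(\zeta)=\zeta^{-\sigma_3/4}\,U\big(I+O(\zeta^{-3/2})\big)e^{-\frac23\zeta^{3/2}\sigma_3}.$$
The parametrix is
$$P=N:=U^{-1}t^{-\sigma_3/4}U\ \text{ outside the discs},\qquad P=U^{-1}(\zeta/t)^{\sigma_3/4}\Psi(\zeta)e^{n\varphi\sigma_3}\ \text{ in }\mathbb D_+,$$
and $P(z)=\sigma_3P(-z)\sigma_3$ in $\mathbb D_-$. On $\partial\mathbb D_+$ we have $|\zeta|^{3/2}\asymp\sqrt{\kappa_n}$. Thus $P=N(I+O(\varepsilon))$ on both circles, where $\varepsilon=\kappa_n^{-1/2}$.

Regard $R=USP^{-1}U^{-1}$ as a function of $t$. For each $n$ it is bounded and has determinant one. It is analytic, also at $t=\infty$, off a contour $\Sigma$ made of two circles centred at $0$ and three radial segments. By eqs. (3.3) and (3.4),
$$R_+=R_-\big(I+t^{-\sigma_3/4}\Delta\,t^{\sigma_3/4}\big),\qquad\sup_\Sigma|\Delta|\le C\varepsilon.\tag{3.5}$$

Suppose that $t_0$ and $a>0$ satisfy $|t-t_0|\ge c(|t|+a)$ on $\Sigma$. We claim that
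$$\widehat R(t):=a^{\sigma_3/4}R(t_0)^{-1}R(t)\,a^{-\sigma_3/4}=I+O(\varepsilon)\qquad\text{for }|t-t_0|\le ca/2.\tag{3.6}$$

After a dilation of $t$ we may assume $a=1$; the function $\widehat R$ then has a jump of the form (3.5). Use the norm $\|f\|_*=\|f\,|t|^{-\sigma_3/4}\|_{L^2(\Sigma)}$.

The Cauchy operator $\mathcal C_-$ is bounded in this norm, uniformly in the two radii. Without the weight, this holds because $\Sigma$ lies in five lines and circles, and arc length on each is a Carleson measure for the Hardy spaces of the others, with an absolute constant. The weight adds an operator whose kernel is at most
$$\frac{\big|\,|t/t'|^{\pm1/4}-1\big|}{|t-t'|}\le C\,\frac{|t/t'|^{1/4}+|t'/t|^{1/4}}{|t|+|t'|}.$$
This operator is bounded by Schur's test with the function $|t|^{-1/2}$, since $\Sigma\cap\{|t|\le b\}$ has length at most $Cb$ for every $b$.

The function $F=(\widehat R-I)/(t-t_0)$ is analytic off $\Sigma$ and vanishes at infinity. It is therefore the Cauchy integral of its jump
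$$f=\Big(\mathcal C_-f+\frac I{t-t_0}\Big)\,t^{-\sigma_3/4}\Delta\,t^{\sigma_3/4}.$$
We have $\int_\Sigma|t|^{\pm1/2}(1+|t|)^{-2}|dt|\le C$, so $\|f\|_*\le C\varepsilon(\|f\|_*+1)$. As $\|f\|_*$ is finite, it is $O(\varepsilon)$. Cauchy–Schwarz, with the same integral, now gives $F=O(\varepsilon)$ for $|t-t_0|\le c/2$. This proves eq. (3.6).

We can now compute the kernel. Let $v$ be the first column of $Ue^{-n\ell\sigma_3}Ye^{-Q/2}$. Then
$$K_n(x,y)=\frac{\det\big(v(y),v(x)\big)}{2\pi i\,(x-y)},\tag{3.7}$$
which is unchanged when $v$ is multiplied by a constant matrix of determinant one. In $\mathbb D_+$,
$$v=\sqrt{2\pi}\,E(z)\begin{pmatrix}\mathrm{Ai}(\zeta)\\-i\mathrm{Ai}'(\zeta)\end{pmatrix},\qquad E=R\,(\zeta/t)^{\sigma_3/4}.$$

Apply eq. (3.6) with $t_0=0$ and $a=r$. Since $|r\zeta/t|\asymp\kappa_n^{1/3}$, we obtain
$$E(1)^{-1}E(z)=O(1+\varepsilon\kappa_n^{1/6})=O(1).$$
In the variable $u$ of eq. (3.4), this holds on a disc of radius $c\kappa_n^{1/3}\to\infty$. By the Schwarz lemma, $E(1)^{-1}E(z)\to I$ locally uniformly in $u\in\mathbb C$. Eqs. (3.2) and (3.7) show that the kernel, written in $u$, converges locally uniformly to the Airy kernel $K_{\rm Ai}$.

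By eqs. (2.4) and (3.4), the expected number of eigenvalues with $u>L$ is at most $\int_L^\infty e^{-4u^{3/2}/3}du/u$. The largest eigenvalues therefore converge to the largest Airy points.

The two edges decouple. Let $J$ be a bounded interval of the variable $u$. The reproducing property gives
$$\int_J\int_{y<0}K_n^2\le\int_JK_n(x,x)-\int_J\int_{|u|\le L}K_n^2\ \longrightarrow\ \int_J\int_{|u|>L}K_{\rm Ai}^2,$$
and the limit tends to zero as $L\to\infty$. So the part of the kernel that connects the two edges vanishes locally in $L^2$.

For the bulk, assume also $p\to\infty$ and fix $x_0\in(-1,1)$. Near $x_0$ we have $v=RUN_+\,(e^{-n\varphi_+},e^{n\varphi_+})^{\mathsf T}$. Eq. (3.6) with $t_0=t(x_0)$ and $a=|t_0|$, together with Cauchy's estimate, gives
$$K_n(x,y)=\frac{\sin\big(n\pi\int_y^x\rho\big)}{\pi(x-y)}+O(1).$$

It remains to pass to $s<\infty$. By eq. (2.2), $(np)^{2/3}\xi\to0$ in probability when $\kappa_n\to\infty$, and $n\xi\to0$ when $p\to\infty$. Our result is as follows.

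**Theorem 2.** *Let $p=o(n^2)$ and $s\in[0,\infty]$. The sequences*
$$\big(2(np)^{2/3}(\lambda_k-1)\big)_{k\ge1},\qquad\big(2(np)^{2/3}(-\lambda_{n+1-k}-1)\big)_{k\ge1}$$
*converge jointly, in finite-dimensional distributions, to two independent Airy point processes. If also $p\to\infty$, then for each fixed $x_0\in(-1,1)$ the points $n\rho(x_0)(\lambda_i-x_0)$ converge in distribution to the sine process.*

## 4. Non-universality of the edge for $p\asymp n^2$

Let $\kappa_n\to\kappa\in(0,\infty)$. We describe an eigenvalue $\lambda$ by its sign and by its contribution $y=Q(\lambda)=e^{-u}$ to $T$. Let $y^+$ and $y^-$ be the decreasing sequences of these contributions for the positive and the negative eigenvalues, completed by zeros.

We begin with $s=\infty$. In the variable $x=(ng)^{1/2p}\lambda=\pm e^{-u/2p}$, the weight is $e^{-x^{2p}}=W(u)$, where
$$W(u)=\exp(-e^{-u}).$$
We compare it with the Legendre ensemble, which is the uniform measure on $\{\|M\|_\infty\le1\}$. Its kernel $L_n(x,x')=\sum_{k<n}(k+\frac12)P_k(x)P_k(x')$ is a polynomial, and we use it on the whole real line. In the variables $(\pm,u)$ it becomes $\widetilde L_n=\sqrt{|xx'|}\,L_n/2p$.

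We have $|P_k|\le1$ on $[-1,1]$ and $|P_k(x)|\le e^{k\,\mathrm{arccosh}|x|}$ outside. Since $\mathrm{arccosh}\,e^a\le a+\sqrt{2a}$, for large $n$ the diagonal satisfies
$$\widetilde L_n(u,u)\le\kappa_n\quad(u\ge0),\qquad \widetilde L_n(u,u)\le\kappa_n\,e^{|u|+4\sqrt{\kappa_n|u|}}\quad(u<0).\tag{4.1}$$

Put $j_u(t)=J_0(2\sqrt{tu})$, which is entire in $u$, and $t_k=k^2/4p$. The Mehler–Heine formula [11, Theorem 8.1.1] states that $P_k(\cos(z/k))\to J_0(z)$ locally uniformly in $\mathbb C$. Hence $\max_{k<n}|P_k(e^{-u/2p})-j_u(t_k)|\to0$.

Moreover $t_{k+1}-t_k=(k+\frac12)/2p$. For points of equal sign, $\widetilde L_n$ is therefore asymptotically a Riemann sum, and
$$\widetilde L_n(u,u')\to B_\kappa(u,u')=\int_0^\kappa j_u(t)j_{u'}(t)\,dt.\tag{4.2}$$
For points of opposite sign the sum carries a factor $(-1)^k$ and tends to zero.

On $u>0$, $B_1$ is the Bessel kernel of index zero [12]. Denote the points of this process by $b_1<b_2<\dots$; then $b_1$ is exponential with mean one. The points of $B_\kappa$ on $u>0$ are $b_k/\kappa$.

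Take measurable functions $\chi_\pm$ with $|\chi_\pm(u)|\le C\min(1,e^{-u})$, and put $f_\chi=(1+\chi)W-\mathbf 1_{u>0}$. Andréief's identity in the Legendre basis gives
$$\Big\langle\prod_i\big(1+\chi_\pm(u_i)\big)\Big\rangle_\infty=\frac{\det(1+f_\chi\widetilde L_n)}{\det(1+f_0\widetilde L_n)},\tag{4.3}$$
where each eigenvalue is given the function $\chi_\pm$ of its own sign.

By eq. (4.1), $|f_\chi(u)|\widetilde L_n(u,u)$ has an integrable majorant independent of $n$. The kernel is positive semidefinite, so Hadamard's inequality lets us pass to the limit in the Fredholm series. Each determinant tends to a product over the two edges of
$$\det(1+f_\chi B_\kappa)=\det\Big(1+\int f_\chi(u)\,j_u\otimes j_u\,du\Big)_{L^2(0,\kappa)}.\tag{4.4}$$

For $\chi=0$ this is $D(\kappa):=\det(1+\Omega)_{L^2(0,\kappa)}$, where
$$\Omega(t,t')=\int_{\mathbb R}\big(W(u)-\mathbf 1_{u>0}\big)j_u(t)j_u(t')\,du=\sum_{k,l\ge0}\frac{\Gamma^{(k+l+1)}(1)}{k+l+1}\,\frac{t^k\,t'^{\,l}}{k!^2\,l!^2}.\tag{4.5}$$
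The series follows on integrating by parts, because $\int u^m\,dW=(-1)^m\Gamma^{(m)}(1)$.

The denominator in eq. (4.3) is at least the Legendre average of $\exp(-\sum x_i^{2p})$. By Jensen's inequality and eq. (4.1), this is at least $e^{-2\kappa_n}$. So $D(\kappa)$ never vanishes, and it is positive by continuity from $D(0)=1$.

Dividing eq. (4.4) by $D(\kappa)$, we find that eq. (4.3) tends to $\prod_\pm\det(1+\chi_\pm\mathcal K_\kappa)$, with
$$\mathcal K_\kappa(u,u')=\sqrt{W(u)W(u')}\;\big(j_u,(1+\Omega)^{-1}j_{u'}\big)_{L^2(0,\kappa)},\qquad u,u'\in\mathbb R.\tag{4.6}$$
The two edges thus converge to independent determinantal processes with this kernel. The resolvent form is familiar from multiplicative deformations of determinantal processes [13]. Here the deformation also moves points beyond the original wall at $u=0$.

The convergence of $(y^+,y^-)$ holds in $\ell^1\times\ell^1$. Indeed, $e^{-x^{2p}}\ge e^{-1}$ on $[-1,1]$, so the extremal property of the kernel bounds the canonical intensity by $e\,W(u)\widetilde L_n(u,u)$. By eq. (4.1), the mean of $\sum_{|u_i|>a}e^{-u_i}$ is then small for large $a$, uniformly in $n$.

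We next determine the structure of the limit, for which we keep the notation $y^\pm$. Let $T_\pm=\sum_ky_k^\pm$. By eq. (2.1) and the $\ell^1$ convergence, $T_++T_-$ is $\mathrm{Gamma}(2\kappa)$ and is independent of $(y^+,y^-)/(T_++T_-)$. Since $T_\pm$ are independent and identically distributed, each is $\mathrm{Gamma}(\kappa)$.

Put $\omega^\pm=y^\pm/T_\pm$. For bounded $F$ and $a>0$, we evaluate $\langle F(\omega^+)e^{-a(T_++T_-)}\rangle$ with each of the two independence properties:
$$\big\langle F(\omega^+)e^{-aT_+}\big\rangle\,(1+a)^{-\kappa}=\langle F(\omega^+)\rangle\,(1+a)^{-2\kappa}.$$
Hence $\omega^+$ is independent of $T_+$.

To identify its law, take $\chi=-1$ on $u<0$ in eq. (4.4), and put $Z=\sum_ke^{-b_k/\kappa}$. This shows that on the event $\{y_1^+\le1\}$ the law of $y^+$ is $e^{-Z}/D(\kappa)$ times the law of $(e^{-b_k/\kappa})_k$. Restricting to $T_+\le1$ and multiplying by $e^{T_+}$ gives
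$$\Big\langle F\big((e^{-b_k/\kappa}/Z)_k\big)\,\mathbf 1_{Z\le1}\Big\rangle=\frac{D(\kappa)}{\Gamma(1+\kappa)}\,\langle F(\omega^+)\rangle.\tag{4.7}$$
So $\omega^+$ has the law
$$\Pi_\kappa:=\text{law of }\big(e^{-b_k/\kappa}/Z\big)_{k\ge1}\text{ conditioned on }Z\le1.\tag{4.8}$$

For $s<\infty$ only the independent factor $T$ changes, according to eq. (2.1). Finally, the denominator in eq. (4.3) equals $\int e^{-\mathrm{Tr}M^{2p}}dM/\mathrm{vol}\{\|M\|_\infty\le1\}$, and this integral is $\Gamma(1+2\kappa_n)\,\mathrm{vol}\{\|M\|_{2p}\le1\}$. We arrive at the main result of this section.

**Theorem 3.** *Let $n^2/4p\to\kappa\in(0,\infty)$. Then $(y^+,y^-)\to(T_+\omega^+,T_-\omega^-)$ in distribution in $\ell^1\times\ell^1$. Here $\omega^+$, $\omega^-$ and $(T_+,T_-)$ are independent, and $\omega^\pm$ have law $\Pi_\kappa$.*

*(a) For $s=\infty$, the $T_\pm$ are independent $\mathrm{Gamma}(\kappa)$ variables, and the points $-\log(T_+\omega_k^+)$ are determinantal with kernel (4.6).*

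*(b) For $s<\infty$, the vector $(T_+,T_-,2\kappa-T_+-T_-)/2\kappa$ is Dirichlet with parameters $(\kappa,\kappa,s)$, the last entry being zero if $s=0$.*

*(c) The volumes satisfy*
$$\frac{\mathrm{vol}\{\|M\|_{2p}\le1\}}{\mathrm{vol}\{\|M\|_\infty\le1\}}\longrightarrow\frac{D(\kappa)^2}{\Gamma(1+2\kappa)}.$$

In particular, the share of $\mathrm{Tr}\,M^{2p}$ carried by the positive eigenvalues tends to $\mathrm{Beta}(\kappa,\kappa)$. It follows the arcsine law for $2p\sim n^2$ and is uniform for $4p\sim n^2$.

Since $ng\to\sqrt{4\pi\kappa}$, the variables $2p(\lambda_1-1)$ and $2p(-\lambda_n-1)$ converge jointly to
$$X_s^\pm=\log\big(T_\pm\omega_1^\pm/\sqrt{4\pi\kappa}\big).$$
For $s=\infty$ and $y\le1$, the description preceding eq. (4.7) gives $\mathrm{Prob}(y_1^+\le y)\le y^\kappa/D(\kappa)$. Thus $\langle(\omega_1^+)^{-a}\rangle<\infty$ for $a<\kappa$. For every $s$ and $a>0$ it follows that
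$$\langle e^{-aX_s^+}\rangle<\infty\iff a<\kappa.\tag{4.9}$$
The logarithmic moments of the Dirichlet law give, with $\psi'(\infty)=0$,
$$\mathrm{Var}\,X_s^+=\mathrm{Var}\,X_\infty^+-\psi'(2\kappa+s),\qquad\mathrm{Cov}(X_s^+,X_s^-)=-\psi'(2\kappa+s).\tag{4.10}$$

Eq. (4.10) is the edge counterpart of the correction in eq. (1.2), but it depends on $s$. By eq. (4.9), an increasing affine map between the laws of $X_s^+$ and $X_{s'}^+$ must have slope one. Eq. (4.10) then forces $s=s'$. None of these laws is of Tracy–Widom type, since that law has all exponential moments.

Three remarks conclude this section. First, as $\kappa\to\infty$ the points $(4\kappa)^{1/3}\log\big(\omega_k\sqrt{\kappa/4\pi}\big)$ under $\Pi_\kappa$ converge to the Airy process. To see this, choose for each $\kappa$ an $n$ so large that Theorem 3 is accurate on this scale. Then apply Theorem 2, noting that $\log(T_+/\kappa)$ is of order $\kappa^{-1/2}$.

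Second, $\Pi_\kappa$ is a matrix analogue of the Poisson–Dirichlet law [14], which arises in the same way for diagonal matrices with $p\asymp n$. Multiplication by a gamma variable makes that law Poisson, whereas it makes $\Pi_\kappa$ determinantal. Borodin and Olshanski [15] found the same lifting property for the $z$-measures.

Third, the beta law holds in every symmetry class. Consider the density proportional to $\prod_{i<j}|x_i-x_j|^\beta\prod_ie^{-x_i^{2p}}$, with fixed $\beta>0$. Put $m=n+\beta n(n-1)/2$ and let $m/4p\to\kappa\in(0,\infty)$. Let $T_\pm$ and $T'_\pm$ be the sums of $|x_i|^{2p}$ and of $|x_i|^{2p-1}$ over the points of each sign. Integration by parts along $\sum_i(1+x_i)\partial_i$ gives, for $a,b>0$,
$$\Big\langle e^{-aT_+-bT_-}\Big(\frac m{4p}-(1+a)\frac{T_++T_+'}2-(1+b)\frac{T_--T_-'}2\Big)\Big\rangle=0.$$
The sum $T_++T_-$ is $\mathrm{Gamma}(m/2p)$, hence tight, and $T_\pm^{1-1/2p}\le T'_\pm\le n^{1/2p}T_\pm^{1-1/2p}$. Every limiting Laplace transform $\mathcal L(a,b)$ therefore solves $\kappa\mathcal L+(1+a)\partial_a\mathcal L=0$, and by symmetry the same equation in $b$. So $T_\pm$ tend to independent $\mathrm{Gamma}(\kappa)$ variables. The ratio $T_+/(T_++T_-)$, whose law is the same in the corresponding RTEs, tends to $\mathrm{Beta}(\kappa,\kappa)$.

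## 5. Inequivalence of fixed and bounded trace for $p\gg n^2$

Let $\kappa_n\to0$, and let $\Lambda$ be a matrix from the Legendre ensemble, with eigenvalues $x_i$. Eqs. (4.1) and (4.2), used with $n^2/4$ in place of $p$, show that the points $\frac{n^2}2(1\mp x_i)$ converge to two independent Bessel processes $b^\pm$.

By eq. (4.1), $\langle\mathrm{Tr}\,\Lambda^{2p}\rangle\le2\kappa_n$, so $\|\Lambda\|_{2p}\le1$ with probability tending to one. Conditionally on this event, $\Lambda/\|\Lambda\|_{2p}$ has the directional law common to the ensembles (1.3), and $\|\Lambda\|_{2p}^{n^2}$ is an independent uniform variable on $(0,1)$.

In the ensembles (1.3) we have $\|M\|_{2p}^{n^2}=(T/ng)^{2\kappa_n}$, with $ng\asymp\sqrt{\kappa_n}$. For $s>0$, eq. (2.1) shows that the $k$-th moment of this variable tends to $1/(k+1)$, so it becomes uniform. For $s=0$ it tends to one. We can thus couple the matrices so that, in probability,
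$$M=\big(1+o(n^{-2})\big)\Lambda\quad(s>0),\qquad M=\big(1+o(n^{-2})\big)\frac{\Lambda}{\|\Lambda\|_{2p}}\quad(s=0).$$

In the second case we use, for $2p\ge n^2$,
$$1\le\big(\|\Lambda\|_{2p}/\|\Lambda\|_\infty\big)^{2p}\le\|\Lambda\|_\infty^{-n^2}\sum_i|x_i|^{n^2}.$$
The right side is tight, since $\|\Lambda\|_\infty^{n^2}$ is uniform and the sum has mean at most one. Hence $\|\Lambda\|_{2p}/\|\Lambda\|_\infty=1+o(n^{-2})$ in probability, which gives the following.

**Theorem 4.** *Let $p/n^2\to\infty$. The sequences $\frac{n^2}2(1-\lambda_k)$ and $\frac{n^2}2(1+\lambda_{n+1-k})$ converge jointly, in finite-dimensional distributions, to $b_k^\pm$ if $0<s\le\infty$, and to $b_k^\pm-\min(b_1^+,b_1^-)$ if $s=0$.*

So $\frac{n^2}2(1-\lambda_1)$ is asymptotically exponential under a bounded trace, while under a fixed trace its limit has an atom of mass $1/2$ at zero.

Any sequence $p(n)$ that is not $o(n^2)$ has a subsequence covered by Theorem 3 or Theorem 4. Any sequence that does not tend to infinity has a constant subsequence, to which the result (1.2) of [4] applies. With the convergence of types theorem, this answers both questions of the introduction.

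**Corollary.** *Let $p(n)$ be any sequence, and allow arbitrary increasing affine normalizations of $\lambda_1$.*

*(a) For each $s\in[0,\infty]$, $\lambda_1$ has a Tracy–Widom limit if and only if $p=o(n^2)$.*

*(b) It has a common non-degenerate limit law in the fixed and bounded trace ensembles if and only if $p=o(n^2)$.*

*(c) For $s<\infty$, the two-point resolvent (1.1), the bulk sine process and the Tracy–Widom edge all occur together if and only if $p\to\infty$ and $p=o(n^2)$.*

## 6. Conclusions

For Hermitian matrices and monomial potentials, the non-universality of the RTEs found in [4] is an effect of bounded degree. In the window $1\ll p\ll n^2$ these ensembles have compact support at finite $n$ and yet show the universal two-point resolvent, the sine process and the Airy process.

The constraint becomes visible at the edge when $p$ is of order $n^2$. There a bounded number of eigenvalues carries most of the trace, the two edges are anticorrelated by the trigamma term (4.10), and the limit law of the largest eigenvalue determines $s$.

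We have not found a closed form for the law of the largest weight under $\Pi_\kappa$. Apart from the beta law, the corresponding results for real symmetric and quaternion matrices are not proved here.

## References

[1] M. L. Mehta, *Random Matrices*, 3rd ed., Elsevier (2004), Chapter 27.

[2] G. Akemann, G. M. Cicuta, L. Molinari and G. Vernizzi, *Compact support probability distributions in random matrix theory*, cond-mat/9809270.

[3] J. Ambjørn, J. Jurkiewicz and Yu. Makeenko, Phys. Lett. B 251 (1990) 517; E. Brézin and A. Zee, Nucl. Phys. B 402 (1993) 613.

[4] G. Akemann, G. M. Cicuta, L. Molinari and G. Vernizzi, *Non-universality of compact support probability distributions in random matrix theory*, cond-mat/9904446.

[5] G. Akemann and G. Vernizzi, *Macroscopic and microscopic (non-)universality of compact support random matrix theory*, hep-th/0002148.

[6] F. Götze and M. Gordin, *Limit correlation functions for fixed trace random matrix ensembles*, math/0610149.

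[7] D.-Z. Liu and D.-S. Zhou, *Some universal properties for restricted trace Gaussian orthogonal, unitary and symplectic ensembles*, arXiv:0905.4932. See also M. Sonnleitner and C. Thäle, arXiv:2308.10635.

[8] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Comm. Pure Appl. Math. 52 (1999) 1335 and 1491; P. Deift and D. Gioev, Comm. Pure Appl. Math. 60 (2007) 867.

[9] A. Borodin and P. J. Forrester, J. Phys. A 36 (2003) 2963; T. Claeys and A. B. J. Kuijlaars, Contemp. Math. 458 (2008) 265; S.-X. Xu, D. Dai and Y.-Q. Zhao, Comm. Math. Phys. 332 (2014) 1257.

[10] Z. Kabluchko, J. Prochno and C. Thäle, *Exact asymptotic volume and volume ratio of Schatten unit balls*, arXiv:1804.03467; M. Sonnleitner, *Next-order asymptotics for the volume of Schatten balls*, arXiv:2512.04933.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS (1975).

[12] P. J. Forrester, Nucl. Phys. B 402 (1993) 709.

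[13] T. Claeys and G. Glesner, *Determinantal point processes conditioned on randomly incomplete configurations*, arXiv:2112.10642.

[14] J. F. C. Kingman, J. Roy. Statist. Soc. B 37 (1975) 1.

[15] A. Borodin and G. Olshanski, Math. Res. Lett. 5 (1998) 799.
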